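# Progressive Hiding in Competitive Games: Uniform Equilibrium and Uniform Value When the Past Has a Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who may look at hidden cards, but is charged for acting on them, plays a game that lies between perfect and imperfect information. Heymann and Lanctot's progressive hiding learns in such an auxiliary game, and leaves the competitive case open. We study this case for finite stochastic games with arbitrary private signals, when the whole past can be used at a finite price. If the players move one at a time, we prove that a uniform equilibrium payoff always exists, for any number of players. This holds for the quadratic penalty of progressive hiding, and for every penalty generated by a continuous concave function. In two-player zero-sum games where each penalty is paid to the opponent, we prove that the mutual information penalty yields a uniform value, even with simultaneous moves. For rational data, this value can be computed to any precision. None of these conclusions holds when the use of hidden information is forbidden. Last, among smooth strictly concave generators, Shannon entropy is the only one, up to scale and affine terms, for which the zero-sum auxiliary game always has a value.

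## 1 Introduction

This paper shows that putting a price on hidden information restores equilibrium in long games.

A strategy for a long game is most useful when it does not depend on the exact length of the game. An equilibrium with this property is called *uniform*. When the players observe the state and the past actions, zero-sum games have a uniform value [14] and two-player games have uniform equilibrium payoffs [24].

Hidden information destroys this picture. The uniform value may fail to exist [3]. The values of the $T$-stage games may fail to converge, as Ziliotto showed when he disproved a conjecture of Mertens [25]. Even with one player, no algorithm approximates the best long-run payoff [13].

Heymann and Lanctot [9] proposed to replace the information constraints with a penalty. In their auxiliary game, a policy may use hidden information, and pays for its squared distance to a policy that does not. Their focus is on common payoffs. They suggest that the idea could also bring competitive games within reach of perfect information methods, and leave this for future work.

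The suggestion raises a basic question. At a finite price, does the auxiliary game keep the guarantees of perfect information, or does it already have the pathologies of hidden information? The standard theory does not say. The penalty has the same order as the rewards, it is nonlinear in the policies, and the other players do not observe it.

### 1.1 Contribution

We answer the question for finite games in which the whole past is available at a price. We make no assumption on the transitions or on what the signals reveal about the state.

- **Theorem 1**, our main result, gives a uniform equilibrium payoff in every sequential game, for any number of players and any finite price. It covers the quadratic penalty of [9].
- **Theorem 2** gives a uniform value in zero-sum games with the mutual information penalty paid to the opponent. Moves may be simultaneous, and the value is computable when the data are rational.
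- **Theorem 3** shows that Theorem 2 fails for every other penalty with a smooth strictly concave generator, including the quadratic one.

Section 2 defines the auxiliary game, and Section 3 reviews earlier work. Section 4 develops three tools, which Section 5 assembles into an equilibrium. Section 6 treats the zero-sum case, and Section 7 discusses limits. All proofs are in the Appendix.

## 2 Preliminary

We write $[W]=\{1,\dots,W\}$, with $W\ge2$, and $\Delta$ for the set of distributions on $[W]$. The symbol $\log$ denotes the logarithm in base 2.

### 2.1 Games and Information Maps

A **game** has a finite set of players $P$, a finite set of states $S$, and an initial state $s_1$. In state $s$, each player in a nonempty set $\mathcal P(s)\subset P$ of *active* players picks an action in $[W]$. If $a$ is the resulting profile, player $p$ earns $r_p(s,a)\in\mathbb R$, and the next state is drawn from $K(\cdot\mid s,a)$. The game is **sequential** if exactly one player is active in each state. This is the convention of [9], where each stage belongs to one player.

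In state $s$, player $p$ receives a signal $o_p(s)$, which tells her at least whether she is active. The history at stage $t$ is $h_t=(s_1,a_1,\dots,s_t)$. Her **information map** $\mathcal X_p(h_t)$ lists her signals up to stage $t$ and her own past actions. Noisy signals and random initial states fit this model after enlarging $S$.

A **policy** $\mu_p$ assigns an element of $\Delta$ to each history where $p$ is active. It may depend on the whole history, so we use the finest information relaxation. It is **implementable** if it depends only on $\mathcal X_p$.

Both kinds of policies have perfect recall. By Kuhn's theorem [11], a lottery over policies of either kind induces the same play as a single policy of that kind.

### 2.2 Projector and Penalty

Given a profile $\mu$, the **projection** of $\mu_p$ at stage $t$ is
$$\gamma_p^t=\mathbb E_\mu[\mu_p(h_t)\mid \mathcal X_p(h_t)].$$
Each player has a continuous concave function $H_p:\Delta\to\mathbb R$, her **generator**. Her penalty at stage $t$ is
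$$\ell_p^t(\mu)=\mathbb E_\mu\Big[\mathbf 1_{p\in\mathcal P(s_t)}\big(H_p(\gamma_p^t)-H_p(\mu_p(h_t))\big)\Big].$$
It is nonnegative and bounded, and it vanishes on implementable policies. Adding an affine function to $H_p$ does not change it. Two cases matter most, each with a price $\lambda>0$.

- $H_p(\nu)=-\lambda\|\nu\|^2$ gives the expectation of $\lambda\|\mu_p(h_t)-\gamma_p^t\|^2$, the **quadratic penalty** of [9].
- $H_p=\lambda\,\mathrm{Ent}$, where $\mathrm{Ent}(\nu)=-\sum_a\nu_a\log\nu_a$, gives $\lambda$ times the **mutual information** between $p$'s action and the history, given $\mathcal X_p(h_t)$.

The payoff of $p$ in the $T$-stage **auxiliary game** is
$$U_p^T(\mu)=\frac1T\sum_{t=1}^T\Big(\mathbb E_\mu[r_p(s_t,a_t)]-\ell_p^t(\mu)\Big).$$

The projection is recomputed when a player deviates, whereas the regret in [9] freezes it. The conditional mean minimizes the expected squared distance, so freezing can only increase a deviator's quadratic penalty. Theorem 1 therefore covers both conventions.

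### 2.3 Example

At each stage, a single player guesses a fresh hidden fair coin, and earns 1 if she is right. Under the quadratic penalty, being right with probability $\frac12+\theta$ costs $2\lambda\theta^2$. For $\lambda\ge\frac12$, her best long-run payoff is $\frac12+\frac1{8\lambda}$. Thus the effect of the price does not fade with the horizon.

### 2.4 Uniform Equilibrium

A vector $u\in\mathbb R^P$ is a **uniform equilibrium payoff** if, for every $\epsilon>0$, there are a profile $\mu$ and an integer $T_0$ such that
$$U_p^T(\mu)\ge u_p-\epsilon\qquad\text{and}\qquad U_p^T(\mu'_p,\mu_{-p})\le u_p+\epsilon \tag{1}$$
for all $T\ge T_0$, all players $p$ and all policies $\mu'_p$.

In a two-player zero-sum game, $v$ is the **uniform value** if, for every $\epsilon>0$, each player has one policy that guarantees $v$ up to $\epsilon$ at all large horizons.

## 3 Related Works

Penalties for the use of unavailable information go back to stochastic programming [18] and to duality in dynamic programming [5]. The mutual information penalty is the cost used in rational inattention [20]. Its dynamic version has been studied for a single decision maker [19, 21, 22], and we borrow from that literature the variational formula (8) below. Folk theorems with costly monitoring [4, 15] concern repeated games, which have no evolving hidden state.

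For stochastic games with perfect information, Thuijsman and Raghavan [23] obtain an equilibrium by letting everyone play a maxmin strategy under threat of punishment. This is the skeleton of our proof of Theorem 1. Their strategies are pure, so deviations are seen at once. Ours must randomize, and a deviator may save on her penalty without changing any frequency of play. We use statistical tests in the manner of Radner [17], and our treatment of undetectable deviations is in the spirit of Lehrer [12].

With simultaneous moves and three or more players, the existence of uniform equilibrium payoffs is, to our knowledge, open even under perfect monitoring. See [26] for a recent result on a different long-run notion.

Recent positive results with hidden states restrict the game, through a Doeblin condition [7], revealing signals [2], or weak communication [27]. We leave the game arbitrary and relax the information constraint.

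The zero-sum auxiliary game transfers each penalty to the opponent, as is done for regularization in [16]. The proof of Theorem 3 goes through a form of the chain rule, a classical way of characterizing entropy [1].

## 4 Information Relaxation over Blocks

In this section the game is sequential. A continuous concave function on $\Delta$ is a uniform limit of minima of finitely many linear functions. A uniformly small change of $H_p$ changes all payoffs by a uniformly small amount. For the purpose of Theorem 1, we may therefore assume that
$$H_p(\nu)=\min_{q\in Q_p}\langle q,\nu\rangle,\qquad Q_p\subset\mathbb R^W\text{ finite}. \tag{2}$$
Let $B$ be an upper bound on $\max|r_p|+2\max_{q\in Q_p}\|q\|_\infty$ for all $p$.

We cut time into **blocks** of $L$ stages, and call the first state of each block a **checkpoint**. For a block that starts at $s$, we write $h$ for a partial history, $z$ for the complete history, and $s'$ for the next checkpoint. A *block policy* is a policy of the $L$-stage game started at $s$. The law of $z$ under a block profile $\mu$ is $\mathbb Q_\mu$.

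### 4.1 Forecasters

A **forecaster** for $p$ is a map $\phi$ from the values of $\mathcal X_p$ to $Q_p$. The **score** of $p$ is the sum, over the stages considered, of
$$r_p(s_t,a_t)+\mathbf 1_{p\in\mathcal P(s_t)}\Big(H_p(\mu_p(h_t))-\phi(\mathcal X_p(h_t))_{a_t}\Big).$$
Each term lies in $[-B,B]$. An **informed forecaster** may also depend on all the checkpoints so far.

**Proposition 1.** *For every profile $\mu$, the largest expected $T$-stage score over forecasters is $T\,U_p^T(\mu)$. An informed forecaster improves on this by at most $TB\sqrt{\ln|S|/(2L)}$.*

We write $\rho_p(\mu)$ for the largest expected score of $p$ in one block under the block profile $\mu$. It is continuous in $\mu$.

### 4.2 Threats

For $v\in\mathbb R^S$, consider the perfect information game on one block in which $p$ maximizes $\mathbb E[v(s')]$ and the other players minimize it. It has no rewards and no penalties. Let $w_p^v(h)$ be its value at $h$, and $w_p^v(h,a)$ its value after action $a$.

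**Proposition 2.** *For each player $p$ there are $g_p,b_p\in\mathbb R^S$ with the following properties. Set $w_p=w_p^{g_p}$, and call $a$ **$p$-preserving** at $h$ if $w_p(h,a)=w_p(h)$. Then $w_p(s)=g_p(s)$ for all $s$, and:*

*(a) The other players have block policies, one for each checkpoint, that hold the expected score of $p$ over $n$ blocks from $s$ to at most $n\,g_p(s)+O(1)$. The constant does not depend on $n$ or on the policy and forecaster of $p$.*

*(b) For each $s$, player $p$ has a finite lottery $\xi_p^s$ over pairs of a block policy and a forecaster, which uses only $p$-preserving actions. If the other players also use only $p$-preserving actions, then*
$$\mathbb E[\text{block score of }p+b_p(s')]\ge g_p(s)+b_p(s)-1.$$

A block profile is **armed** if it reacts to deviations as follows. After the first action of probability zero, taken by some player $p$, the other players use $p$-preserving actions until the block ends. Any block profile can be armed without changing $\mathbb Q_\mu$ or any $\rho_p(\mu)$.

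### 4.3 Undetectable Deviations

The function $\rho_p$ need not be concave in the play of $p$. She might therefore gain by alternating between policies whose average looks like the prescribed one. The next result removes this incentive for all players at once.

**Proposition 3.** *Any finite lottery over block profiles from $s$ can be replaced by a finite lottery over armed block profiles, with the same law of $z$ and no smaller mean of any $\rho_p$, that has the following property. For each profile $\mu$ in its support and each player $p$, there is a function $\psi_p^\mu$ of $z$ such that*
$$\mathbb E_\mu[\psi_p^\mu]\le\rho_p(\mu)+1,\qquad \rho_p(\mu_p',\mu_{-p})\le\mathbb E_{\mu_p',\mu_{-p}}[\psi_p^\mu]\quad\text{for all }\mu_p'. \tag{3}$$

The other players cannot see the penalty of $p$, but they can evaluate $\psi_p^\mu(z)$.

## 5 Equilibrium

**Theorem 1.** *For every finite sequential game and all continuous concave generators $(H_p)_{p\in P}$, the auxiliary game has a uniform equilibrium payoff.*

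In particular, the theorem holds for the quadratic penalty at every price $\lambda<\infty$. A game with simultaneous moves can be made sequential by ordering the moves and hiding the earlier ones. It then has a uniform equilibrium payoff as soon as those moves too can be used at some price, however high. With implementable policies only, the statement is false already for two players [3, 25].

**Proof Sketch for Theorem 1.** The lotteries $\xi_p^s$ define a Markov chain on checkpoints. In each recurrent class, every player earns almost her threat level $g_p$. The players reach such a class with pure actions, which costs a bounded total penalty. They then replace the lotteries with a fixed schedule of the profiles from Proposition 3. By Proposition 1, knowing one's place in this schedule is nearly free. A player who keeps the prescribed frequencies gains almost nothing, by (3). A player who does not keep them is punished.

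## 6 The Zero-Sum Case

There are now two players, who may move simultaneously. A policy sees the whole past, but not the opponent's current action. Both players have the same generator $H$. Player 1 maximizes, and player 2 minimizes,
$$Z^T(\mu)=\frac1T\sum_{t=1}^T\Big(\mathbb E_\mu[r_1(s_t,a_t)]-\ell_1^t(\mu)+\ell_2^t(\mu)\Big).$$

**Theorem 2.** *Let $H=\lambda\,\mathrm{Ent}$ with $\lambda>0$. For every finite two-player game, $Z^T$ has a value at each horizon $T$, and the uniform value exists. If $\lambda$, $r_1$ and $K$ are rational, an algorithm computes the uniform value to any given precision.*

**Proof Sketch for Theorem 2.** Over one block, the game is concave–convex in suitable coordinates. At a saddle point, each penalty can be replaced by an integer-valued function of the block history, at a loss that does not grow with $L$. The policies for which a given pair of such functions is valid form a polytope. Their vertices define a finite stochastic game, to which the theorem of Mertens and Neyman applies. The resulting strategy needs only $O(\log L)$ bits of extra information per block.

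**Theorem 3.** *Let $H$ be continuous and strictly concave on $\Delta$, and twice continuously differentiable in its relative interior. Suppose that $H$ is not the sum of a multiple of $\mathrm{Ent}$ and an affine function. Then there are a finite sequential two-player game and $\kappa>0$ such that, for all large $T$,*
$$\inf_{\mu_2}\sup_{\mu_1}Z^T-\sup_{\mu_1}\inf_{\mu_2}Z^T\ge\kappa .$$

For the quadratic penalty, the zero-sum auxiliary game may thus have no approximate equilibrium for a learning algorithm to find. This does not contradict Theorem 1, where penalties are not transferred.

## 7 Discussion

Once the whole past has a finite price, sequential games have uniform equilibrium payoffs whatever their signals. The form of the penalty does not matter for this conclusion. It matters for the minimax theorem, so a zero-sum version of progressive hiding has good reason to use relative entropy in place of the squared distance.

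**Limitation.** The results concern the auxiliary game, and the policies we construct are in general not implementable. The equilibria of Theorem 1 use threats and need not be subgame perfect. Theorem 3 concerns the game in which the projection follows the policies actually played. We give no bound on $T_0$ and make no claim of efficiency.

**Further work.** It would be useful to know which coarser relaxations suffice for Theorem 1, and whether it extends to two players who move simultaneously. We also do not know whether the uniform value converges as $\lambda\to\infty$. Such a limit would attach a canonical number to games that have no long-run value.

## References

[1] J. Aczél and Z. Daróczy. *On Measures of Information and Their Characterizations.* Academic Press, 1975.

[2] A. Asadi, K. Chatterjee and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.

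[3] R. Aumann and M. Maschler, with R. Stearns. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[4] E. Ben-Porath and M. Kahneman. Communication in repeated games with costly monitoring. *Games Econ. Behav.* 44, 2003.

[5] D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58, 2010.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[7] K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

[8] K. Chatterjee, R. Majumdar and T. Henzinger. Stochastic limit-average games are in EXPTIME. *Int. J. Game Theory* 37, 2008.

[9] B. Heymann and M. Lanctot. Learning in games with progressive hiding. *AAMAS*, 2025. arXiv:2409.03875.

[10] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.

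[11] H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

[12] E. Lehrer. Nash equilibria of n-player repeated games with semi-standard information. *Int. J. Game Theory* 19, 1990.

[13] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.

[14] J.-F. Mertens and A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.

[15] E. Miyagawa, Y. Miyahara and T. Sekiguchi. The folk theorem for repeated games with observation costs. *J. Econ. Theory* 139, 2008.

[16] J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: finding equilibrium via regularization. *ICML*, 2021.

[17] R. Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica* 49, 1981.

[18] R. T. Rockafellar and R. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16, 1991.

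[19] E. Shafieepoorfard, M. Raginsky and S. Meyn. Rationally inattentive control of Markov processes. *SIAM J. Control Optim.* 54, 2016.

[20] C. Sims. Implications of rational inattention. *J. Monet. Econ.* 50, 2003.

[21] J. Steiner, C. Stewart and F. Matějka. Rational inattention dynamics: inertia and delay in decision-making. *Econometrica* 85, 2017.

[22] T. Tanaka, H. Sandberg and M. Skoglund. Transfer-entropy-regularized Markov decision processes. arXiv:1708.09096, 2017.

[23] F. Thuijsman and T. Raghavan. Perfect information stochastic games and related classes. *Int. J. Game Theory* 26, 1997.

[24] N. Vieille. Two-player stochastic games I and II. *Israel J. Math.* 119, 2000.

[25] B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. *Ann. Probab.* 44, 2016.

[26] Lim-average equilibrium in stochastic games. arXiv:2612.15000, 2026.

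[27] ε-consistent Nash equilibria in weakly communicating multiplayer partially observable stochastic games with Borel payoffs. arXiv:2612.34725, 2026.

## Appendix

Besides Kuhn's theorem and the minimax theorem, we use three published results.

- **Exponential weights** [6, Theorem 2.2]. With $N$ experts, $T$ rounds and losses in an interval of length $B$, there is an online mixture of the experts whose total loss exceeds that of the best expert by at most $B\sqrt{(T/2)\ln N}$, on every sequence.
- **Kohlberg** [10]. If $\Phi:\mathbb R^S\to\mathbb R^S$ is piecewise affine and nonexpansive for the supremum norm, there are $b,g$ with $\Phi(b+tg)=b+(t+1)g$ for all $t\ge0$.
- **Mertens–Neyman** [14]. In a finite zero-sum stochastic game with observed states and stage payoffs, the $n$-stage average values converge, and their limit is the uniform value. The strategies that guarantee it up to $\epsilon$ can be chosen to depend only on the states and stage payoffs so far.

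### A. Proof of Proposition 1

Suppose $p$ is active at stage $t$. Given $\mathcal X_p(h_t)$, the action $a_t$ has law $\gamma_p^t$. By (2), the least conditional expectation of $q_{a_t}$ over $q\in Q_p$ is $H_p(\gamma_p^t)$. Minimizing separately at each value of $\mathcal X_p$ proves the first claim. It also shows that mixing forecasts, with weights that depend on $\mathcal X_p(h_t)$, does no better.

Now fix an informed forecaster. Substituting a fixed sequence of checkpoints into it gives an ordinary forecaster, extended arbitrarily where needed. Since $s_1$ is fixed, there are at most $|S|^{T/L}$ such sequences up to stage $T$. Treat these forecasters as experts, with loss $\phi(\mathcal X_p(h_t))_{a_t}$ when $p$ is active and zero otherwise.

The past losses of all experts are determined by $\mathcal X_p(h_t)$, and hence so are their exponential weights. On every play, the informed forecaster has the same loss as the expert indexed by the realized checkpoints. The regret bound gives the second claim. ∎

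### B. Proof of Proposition 2

We drop the index $p$ on $w$, $g$ and $b$. Merge the other players into one opponent with block policy $y$. They can implement any such $y$, since one player moves at a time and all see the history. Define
$$\Psi(v)(s)=\min_y\ \max_{\mu_p,\phi}\ \mathbb E[\text{block score}+v(s')].$$

Let $\mathcal V\subset\Delta$ be the set of first coordinates of the vertices of the polyhedron $\{(\nu,t):\nu\in\Delta,\ t\le H_p(\nu)\}$. It is finite and contains the point masses. A *plan* is a forecaster together with a block policy of $p$ with values in $\mathcal V$. There are finitely many plans.

For fixed $y$ and $\phi$, the maximum over $\mu_p$ is found by backward induction. Write $V(h)$ and $V(h,a)$ for the resulting continuation values. Each step of $p$ maximizes $H_p$ plus a linear function, so the maximum is attained by a plan.

**Step 1: a finite grid works for all $v$ at once.** Let $1/\delta$ be an integer with $4BL^2W\delta\le1$. Define $\Phi$ like $\Psi$, but with all probabilities in $y$ restricted to multiples of $\delta$. We claim that
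$$\Psi(v)\le\Phi(v)\le\Psi(v)+1\qquad\text{for all }v. \tag{4}$$

The first inequality is clear. For the second, take $y$ optimal for $\Psi(v)(s)$. Let $E(h)$ be the largest value of $\mathbb E[v(s')\mid h]-w^v(h)$ that $p$ can reach against $y$.

Go through the histories from longest to shortest. Whenever $E(h)>2BL$, replace $y$ at $h$ and below by actions that are optimal for $w^v$. For every $\phi$, we have $V(h)>w^v(h)+BL$ before the change and $V(h)\le w^v(h)+BL$ after it. Hence $y$ remains optimal. At the end, $E\le2BL$ everywhere. At the opponent's histories, for every $\phi$, we therefore have
$$w^v(h,a)-BL\le V(h,a)\le w^v(h,a)+3BL .$$

At each of these histories, choose an action $a_0$ that minimizes $w^v(h,\cdot)$. Round the other probabilities down to the grid, and move the freed mass, at most $W\delta$, to $a_0$. Since $V(h,a_0)-V(h,a)\le4BL$, backward induction shows that the value rises by at most $4BLW\delta$ per stage, for every $\phi$. This proves (4).

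**Step 2: the threat.** Each coordinate of $\Phi$ is a finite minimum of finite maxima of affine maps with stochastic coefficients. Kohlberg's theorem gives $b$ and $g$ with $\Phi(b+tg)=b+(t+1)g$ for $t\ge0$. Either side can play optimally for $w^v$, so $|\Psi(v)(s)-w^v(s)|\le BL$. Taking $v=b+tg$, dividing by $t$ and letting $t\to\infty$ gives $w^g(s)=g(s)$.

Finitely many affine functions of $t$ are eventually ordered. So, for each $s$, a single grid policy $y^s$ attains the minimum in $\Phi(b+tg)(s)$ for all $t\ge t_1$. Against $y^s$, every block policy and forecaster satisfy
$$\mathbb E[\text{block score}+(b+tg)(s')]\le(b+(t+1)g)(s)\qquad(t\ge t_1).$$
Given the history before a block, any policy and forecaster restrict to a block policy and a block forecaster. Apply the inequality to $n$ successive blocks, with $t=t_1+n-1,\dots,t_1$. The sum telescopes, and gives (a).

**Step 3: the lottery.** Consider the matrix game where $p$ picks a plan and the opponent picks a pure block policy, both using only $p$-preserving actions. The payoff is $\mathbb E[\text{block score}+b(s')]$. Let $\beta$ be its value, $\xi_p^s$ an optimal lottery of $p$, and $y$ an optimal strategy of the opponent. We write $y$ as a block policy that uses only $p$-preserving actions at every history.

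Let $p$ respond to $y$ without restriction, with terminal payoff $b+tg$. An element of $\mathcal V$ that puts weight on a non-preserving action loses at least a fixed positive multiple of $t$. By backward induction, she uses no such element when $t$ is large. Hence $\Psi(b+tg)(s)\le t\,g(s)+\beta$ for large $t$. With (4), this gives $\beta\ge b(s)+g(s)-1$, which is (b). ∎

### C. Proof of Proposition 3

The vectors $(\mathbb Q_\mu,(\rho_p(\mu))_{p\in P})$ form a compact set, so their convex hull is compact. Consider the finite lotteries that have the original law of $z$ and no smaller mean of any $\rho_p$. Among them, choose one that maximizes the mean of $\sum_p\rho_p$, and arm its profiles.

Fix $\mu$ in its support and a player $p$. Suppose that $\mathbb Q_\mu=\sum_j\alpha_j\mathbb Q_{\mu^j}$ is a convex combination in which each $\mu^j$ differs from $\mu$ only in the policy of $p$. We claim that
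$$\sum_j\alpha_j\rho_p(\mu^j)\le\rho_p(\mu). \tag{5}$$

Take another player $p'$, and use her optimal forecaster for $\mu$ in each $\mu^j$. Her policy is unchanged, so her score is the same function of $z$ in all these profiles. Hence $\sum_j\alpha_j\rho_{p'}(\mu^j)\ge\rho_{p'}(\mu)$. If (5) failed, splitting $\mu$ into the $\mu^j$ would keep the law of $z$, hurt no player and strictly help $p$. This contradicts the choice of the lottery.

Let $\mathcal K$ be the set of pairs $(\mathbb Q,t)$ that lie on or below the convex hull of the pairs $(\mathbb Q_{\mu_p',\mu_{-p}},\rho_p(\mu_p',\mu_{-p}))$, as $\mu'_p$ varies. It is closed and convex. It contains $(\mathbb Q_\mu,\rho_p(\mu))$, and by (5) it does not contain $(\mathbb Q_\mu,\rho_p(\mu)+1)$.

A hyperplane that strictly separates the last point from $\mathcal K$ therefore cannot be vertical. It is the graph of an affine function of $\mathbb Q$, which we can write as $\mathbb E_{\mathbb Q}[\psi_p^\mu]$. This function satisfies (3). ∎

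### D. Proof of Theorem 1

Assume (2) and fix $L$. Below, $O(1)$ denotes constants that depend neither on the horizon nor on the deviation considered.

**Step 1: recurrent classes.** At each checkpoint $s$, let the players draw independently from the lotteries $\xi_p^s$. Call $\mathbb Q_s$ the resulting law of $z$. These laws define a Markov chain on $S$. Let $C$ be a recurrent class, with invariant distribution $m$.

The actions of $p$ are $p$-preserving, and every action of another player satisfies $w_p(h,a)\ge w_p(h)$. So $w_p$ is a submartingale under $\mathbb Q_s$, and $g_p(s)\le\mathbb E[g_p(s')]$. Averaging over $m$ forces equality for every $s\in C$. This has three consequences:

- $g_p$ takes a constant value $g_p(C)$ on $C$;
- every action of positive probability under $\mathbb Q_s$ is $p$-preserving;
- $w_p(h)=g_p(C)$ at every history of positive probability under $\mathbb Q_s$.

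By the second consequence, Proposition 2(b) applies, after changing the play of the other players only at histories of probability zero. Averaging it over $m$ cancels $b_p$. So the stationary mean of $\rho_p$, evaluated at the drawn profile, is at least $g_p(C)-1$.

Apply Proposition 3 at each $s\in C$. It gives armed profiles $\mu^{s,i}$ with weights $\alpha_{s,i}>0$ and average law $\mathbb Q_s$, such that
$$\pi_p(C):=\sum_{s\in C}m(s)\sum_i\alpha_{s,i}\,\rho_p(\mu^{s,i})\ \ge\ g_p(C)-1. \tag{6}$$
Fix a sequence $i_s(1),i_s(2),\dots$ in which each index $i$ has limiting frequency $\alpha_{s,i}$.

For each transient state $s$, choose a history $z$ with $\mathbb Q_s(z)>0$ that ends one step closer to the recurrent states in the graph of the chain. Let $\sigma^s$ be the pure block profile that plays the actions of $z$ along $z$. At other histories, the mover takes an action that is preserving for herself. The actions along $z$ have this property too. Finally, arm $\sigma^s$.

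**Step 2: the profile.** Play has three phases.

1. *Approach.* While the checkpoint $s$ is transient, play $\sigma^s$.
2. *Regular phase.* From the first checkpoint in a recurrent class $C$, play $\mu^{s,i_s(n)}$ at the $n$-th visit to $s$. Such a block has *type* $(s,i_s(n))$.
3. *Punishment.* If a player takes an action of probability zero, the others finish the block and then use Proposition 2(a) against her forever. If no such action occurred in a block, but some players fail the test below, one of them is punished in the same way.

The approach phase has bounded expected length, even under a deviation. Indeed, during any $|S|$ blocks in which nobody departs from the prescribed actions, it ends with probability bounded away from zero.

We now define the test. Fix a type $(s,i)$, a block history $h$ and an action $a$. Among the first $n$ regular blocks, take those of this type that pass through $h$, and sum over them
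$$\mathbf 1\{a\text{ is played at }h\}-\mu^{s,i}(a\mid h).$$
The mover at $h$ *fails* at block $n$ if $n\ge n_0$ and this sum exceeds $\theta n$ in absolute value. We define the same test for the transitions of Nature, whose failure triggers nothing.

Suppose that, after $n\ge n_0$ regular blocks, all actions had positive probability and nobody has failed, including Nature. Let $N(\cdot)$ count these blocks. Induction along $z$ gives
$$|N(s,i,z)-N(s,i)\,\mathbb Q_{\mu^{s,i}}(z)|\le2L\theta n .$$
Moreover $N(s,i)=\alpha_{s,i}N(s)+o(n)$, and the numbers of blocks that start and end at a given state differ by at most one. So $N(\cdot)/n$ is invariant for the chain on $C$, up to $O(\theta)+o(1)$.

The invariant distribution is unique. Hence, for $\theta$ small and $n_0$ large, $N(s,i,z)/n$ is as close as we like to $m(s)\alpha_{s,i}\mathbb Q_{\mu^{s,i}}(z)$. Write $\mu^j$ and $z_j$ for the prescribed profile and the history of the $j$-th regular block. Using (3), we fix $\theta$ and $n_0$ so that, in this situation and for all $p$,
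$$\sum_{j\le n}\rho_p(\mu^j)\ge n(\pi_p(C)-1),\qquad \sum_{j\le n}\psi_p^{\mu^j}(z_j)\le n(\pi_p(C)+2). \tag{7}$$

A *false alarm* is a failure of Nature or of a player who follows the profile. Their test sums are martingales with increments bounded by 1, whatever the others do. By Azuma's inequality, the probability of a false alarm is at most a constant times $\sum_{n\ge n_0}e^{-\theta^2n/2}$. The scores and the functions $\psi$ are bounded independently of $n_0$. We increase $n_0$ until false alarms change each expectation below by at most 1 per block.

Let $u_p=\mathbb E[\pi_p(C)]/L$, where $C$ is the class reached when everyone follows the profile. An incomplete last block contributes $O(1)$, so it suffices to treat $T=JL$.

**Step 3: the payoff of the profile.** The type of a regular block is determined by the checkpoints so far. An informed forecaster can therefore use the optimal forecaster for $\mu^j$ in each regular block. Its conditional expected score in that block is $\rho_p(\mu^j)$. By (7), its total expected score is at least $J(Lu_p-2)-O(1)$. Proposition 1 gives
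$$U_p^T\ \ge\ u_p-\frac2L-B\sqrt{\frac{\ln|S|}{2L}}-O(1/T).$$

**Step 4: deviations.** Let $p$ deviate. By Proposition 1, $T\,U_p^T$ is her expected score under an optimal forecaster, which we fix.

First condition on the regular phase starting in a class $C$, with $J'$ blocks left. Given the past, her expected score in the $j$-th regular block is at most $\rho_p(\mu'_p,\mu^j_{-p})$, where $\mu'_p$ is her conditional block policy. By (3), this is at most the conditional expectation of $\psi_p^{\mu^j}(z_j)$. In the absence of a false alarm, (7) applies to all regular blocks but the last, unless there are at most $n_0$ of them. So the sum of the $\psi$ terms over the $n$ regular blocks is at most $n(\pi_p(C)+2)+O(1)$.

If she is punished for failing a test, the punishment starts in $C$. If she is punished for an action of probability zero at $h$, then $w_p(h,a)\le w_p(h)=g_p(C)$. Since the profile is armed, $w_p$ is a supermartingale for the rest of the block. In both cases, the conditional expectation of $g_p$ at the first checkpoint of the punishment is at most $g_p(C)$. By Proposition 2(a) and (6), she then gets at most $\pi_p(C)+1$ per block, up to $O(1)$.

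Counting false alarms, her expected score over the $J'$ blocks is thus at most $J'(\pi_p(C)+3)+O(1)$.

It remains to treat the approach phase. Let $Y=\pi_p(C)$ if the regular phase starts in $C$. If instead $p$ departs from the prescribed actions during the approach, let $Y$ be the value of $g_p$ at the next checkpoint. The bound above and Proposition 2(a) give
$$T\,U_p^T\le J(\mathbb E[Y]+3)+O(1).$$

For a history $h$ of the approach phase with no departure, let $\Pi(h)$ be the conditional expectation of $\pi_p(C)$ when everyone follows the profile. Under that play, $w_p$ is a bounded submartingale, also across blocks because $w_p(s)=g_p(s)$. By (6), it follows that $w_p(h)\le\Pi(h)+1$.

The prescribed actions are pure. So, under the deviation, $\Pi$ is a bounded martingale until $p$ first departs from them or the phase ends. If she departs at $h$, the conditional expectation of $Y$ is at most $w_p(h)\le\Pi(h)+1$. Optional stopping gives $\mathbb E[Y]\le Lu_p+1$. Hence every deviation satisfies
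$$U_p^T\le u_p+\frac4L+O(1/T).$$

**Conclusion.** Given $\epsilon$, first choose the approximation (2), which fixes $B$. Then choose $L$, and last $T_0$. Steps 3 and 4 give (1) for the original generators, with a vector $u$ that depends on $\epsilon$. Payoffs are bounded, so these vectors have a limit point as $\epsilon\to0$. Any limit point is a uniform equilibrium payoff. ∎

### E. Proof of Theorem 2

**Step 1: the block game.** For a block history $z$ from $s$, let $R(z)$ be the sum of the rewards $r_1$, and $k(z)$ the product of the transition probabilities. Describe a block policy of $p$ by the product $x_p(z)$ of her action probabilities along $z$. The law of $z$ is then $k\,x_1x_2$. By Kuhn's theorem, the vectors $x_p$ form a polytope $\mathcal A_p$, and the implementable ones form a polytope $\mathcal G_p$.

The projection minimizes the expected logarithmic loss at each stage. Summing over stages gives, for any length $L$,
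$$\sum_{t\le L}\ell_p^t=\lambda\min_{\gamma\in\mathcal G_p}\mathbb E\log\frac{x_p(z)}{\gamma(z)} . \tag{8}$$

Let $\mathcal G_p'$ be the set of midpoints between an element of $\mathcal G_p$ and the uniform policy. Its elements are at least $W^{-L}/2$ everywhere. For $v\in\mathbb R^S$, $x_p\in\mathcal A_p$ and $\gamma_p\in\mathcal G'_p$, set
$$F=\sum_zk\,x_1x_2\Big(R+v(s')-\lambda\log\frac{x_1}{\gamma_1}+\lambda\log\frac{x_2}{\gamma_2}\Big).$$
The function $x\log(x/\gamma)$ is jointly convex. So $F$ is continuous, concave in $(x_1,\gamma_1)$ and convex in $(x_2,\gamma_2)$. It has a saddle point, whose value we denote in this section by $\Psi(v)(s)$. The map $\Psi$ is monotone and commutes with the addition of constants.

To see that $Z^T$ has a value, take $L=T$ and $v=0$, and give the uniform policy a weight $\alpha$ in place of $1/2$. By (8), each policy at the saddle point guarantees the saddle value in $T\,Z^T$, up to $-\lambda\log(1-\alpha)$. Let $\alpha\to0$. From now on the weight is $1/2$.

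**Step 2: a finite stochastic game.** An *offer* at $s$ is a triple $(x_1,c,f)$. Here $x_1\in\mathcal A_1$, and $c,f$ are functions of $z$ with integer values in $[-2,\,L\log W+3]$, such that

- (A) there is $\gamma\in\mathcal G_1$ with $x_1\le\gamma\,2^{c}$ everywhere;
- (B) $\sum_zk\,x_1\gamma\,2^{f}\le1$ for every $\gamma\in\mathcal G_2$.

Condition (A) makes $\lambda c$ an upper bound for the penalty of player 1. Condition (B) makes $\lambda f$ a lower bound, in expectation, for that of player 2. Indeed, Jensen's inequality gives, for all $x_2\in\mathcal A_2$ and $\gamma\in\mathcal G_2$,
$$\mathbb E\Big[f-\log\frac{x_2}{\gamma}\Big]\le\log\sum_zk\,x_1\gamma\,2^f\le0 . \tag{9}$$

There are finitely many pairs $(c,f)$. For each of them, the admissible $x_1$ form a polytope, possibly empty. Define a finite stochastic game $\Gamma$ with one stage per block. Player 1 picks an offer whose $x_1$ is a vertex of its polytope, and player 2 picks a pure block policy. Then $z$ is drawn, and the next state of $\Gamma$ is the *label*
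$$(s',\ \lfloor R(z)\rfloor,\ c(z),\ f(z)).$$
Reaching this label pays $\lfloor R\rfloor-\lambda c+\lambda f$. There are $n=O(|S|L^3)$ labels.

Let $\Psi^-(v)(s)$ be the value of one stage of $\Gamma$ from $s$, with terminal payoff $v(s')$. We claim that
$$\Psi^-(v)\ge\Psi(v)-5\lambda-1\qquad\text{for all }v. \tag{10}$$

Take a saddle point $(x_1^*,\gamma_1^*,x_2^*,\gamma_2^*)$ of $F$, and write $\mathbb E^*$ for the expectation under it. Set
$$c=\Big\lceil\log\Big(1+\frac{x_1^*}{\gamma_1^*}\Big)\Big\rceil,\qquad f=\Big\lfloor\log\Big(1+\frac{x_2^*}{\gamma_2^*}\Big)\Big\rfloor-2 .$$
These functions lie in the required range, and (A) holds with $\gamma=\gamma_1^*$.

The vector $\gamma_2^*$ maximizes $\mathbb E^*\log\gamma_2$ over $\mathcal G_2'$. The first-order condition is $\mathbb E^*[\gamma'/\gamma_2^*]\le1$ for all $\gamma'\in\mathcal G'_2$. Hence $\mathbb E^*[\gamma/\gamma_2^*]\le2$ for all $\gamma\in\mathcal G_2$. The sum in (B) is thus at most $(1+2)/4$, and $(x_1^*,c,f)$ is an offer.

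Next, $x_2^*$ minimizes $F$ in $x_2$. We have $x_2^*(z)>0$ whenever $k(z)x_1^*(z)>0$, since otherwise the derivative toward the uniform policy would be $-\infty$. Take any $x_2\in\mathcal A_2$. Because $\sum_zk\,x_1^*(x_2-x_2^*)=0$, the first-order condition in the direction of $x_2$ reads
$$\mathbb E_{x_1^*,x_2}\Big[R+v(s')-\lambda\log\frac{x_1^*}{\gamma_1^*}+\lambda\log\frac{x_2^*}{\gamma_2^*}\Big]\ge\Psi(v)(s).$$

We have $f\ge\log(x_2^*/\gamma_2^*)-3$. Also $\mathbb E_{x_1^*,x_2}[\gamma_1^*/x_1^*]\le1$, so Jensen's inequality gives
$$\mathbb E_{x_1^*,x_2}\Big[c-\log\frac{x_1^*}{\gamma_1^*}\Big]\le1+\mathbb E_{x_1^*,x_2}\log\Big(1+\frac{\gamma_1^*}{x_1^*}\Big)\le2 .$$
Finally, $x_1^*$ is a mixture of vertices of the polytope of $(c,f)$, and the law of $z$ is linear in $x_1$. This proves (10).

Let $v^-$ be the uniform value of $\Gamma$ from $s_1$. Iterating (10) gives
$$v^-\ge\limsup_J\frac{\Psi^J(0)(s_1)}J-5\lambda-1. \tag{11}$$

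**Step 3: back to the auxiliary game.** The payoffs of $\Gamma$ are functions of its labels. By Mertens–Neyman, player 1 has a strategy $\sigma$ that depends only on the past labels and guarantees $v^--1$ per block in all long games. Against $\sigma$, player 2 faces a Markov decision problem whose state is the sequence of labels. So the guarantee also holds when she sees the past block histories.

Let player 1 simulate $\sigma$, drawing her offers privately. By Kuhn's theorem this defines a policy, which does not depend on the horizon. Fix a policy of player 2 and let $T=JL$.

For player 2, take the minimizer in (8) for the whole $T$-stage game. Condition on the past and on the offers drawn so far, and apply (9) in each block. Her total penalty is at least $\lambda\,\mathbb E\sum_jf_j(z_j)$.

For player 1, we exhibit an implementable policy to use in (8). She guesses all labels uniformly at random, and draws offers by applying $\sigma$ to the guesses. In each block, she plays the policy $\gamma$ given by (A) for the drawn offer, extended arbitrarily where needed. This is a lottery over implementable policies. Let $G$ be its product of action probabilities along a $T$-stage history, and let $X$ be that of the simulated policy.

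Fix such a history. A sequence $\iota$ of offers, available at its checkpoints, determines the true labels. Let $\sigma(\iota)$ be the product of the probabilities that $\sigma$ gives to these offers under those labels. Then $X=\sum_\iota X_\iota$ and $G\ge\sum_\iota G_\iota$, where
$$X_\iota=\sigma(\iota)\prod_jx_1^{\iota_j}(z_j),\qquad G_\iota=n^{-J}\sigma(\iota)\prod_j\gamma^{\iota_j}(z_j).$$
The log-sum inequality and (A) give
$$X\log\frac XG\le\sum_\iota X_\iota\Big(J\log n+\sum_jc^{\iota_j}(z_j)\Big).$$
Multiply by the probabilities of Nature and of player 2, and sum over histories. By (8), the total penalty of player 1 is at most $\lambda\,\mathbb E\sum_jc_j(z_j)+\lambda J\log n$.

Stage terms are bounded, so an incomplete last block is negligible. At all large horizons, player 1 therefore guarantees
$$\frac{v^--2-\lambda\log n}{L}. \tag{12}$$

**Conclusion.** Let $\underline v$ be the supremum of the amounts that player 1 can guarantee at all large horizons with one policy. Let $\overline v\ge\underline v$ be the corresponding infimum for player 2. By (11), (12) and the same construction for player 2,
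$$\underline v\ge\limsup_J\frac{\Psi^J(0)(s_1)}{JL}-e_L,\qquad \overline v\le\liminf_J\frac{\Psi^J(0)(s_1)}{JL}+e_L,$$
where $e_L=(5\lambda+3+\lambda\log n)/L$ and $n$ now bounds the number of labels for both players. Since $e_L\to0$, we get $\underline v=\overline v$. This number is the uniform value.

By (11) and (12), it is within $2e_L$ of $v^-/L$. If the data are rational, $\Gamma$ is a finite stochastic game with rational data, which can be constructed by enumerating vertices. The value of such a game can be computed to any precision [8]. ∎

### F. Proof of Theorem 3

**Step 1: the penalty is not convex.** Consider a one-player problem. Nature draws $\omega\in[W]$ from a law $\pi$ of full support. The player receives no signal, and plays two actions $a$ and $a'$. Describe her policy by the vector $x=(x(a,a'\mid\omega))$, which ranges over a polytope. Her total penalty $I(x)$ is continuous in $x$. We show that $I$ is not convex for some $\pi$.

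Suppose it is convex for every $\pi$. Let $M$ be a positive joint law of $(\omega,a)$ with marginals $\pi$ and $q$, and set $M_t=(1-t)\,\pi\otimes q+tM$. Let $x_t$ draw $a$ from $M_t(\cdot\mid\omega)$ and then play $a'=\omega$. The vector $x_t$ is affine in $t$, and
$$I(x_t)=H(q)-\sum_\omega\pi_\omega H(M_t(\cdot\mid\omega))+\sum_aq_aH(M_t(\cdot\mid a))-\sum_\omega\pi_\omega H(\delta_\omega),$$
where $\delta_\omega$ is the point mass at $\omega$.

The two families of conditional laws equal $q$ and $\pi$ at $t=0$, and they average to $q$ and $\pi$ for all $t$. So the derivative at $t=0$ vanishes, and convexity gives $I(x_1)\ge I(x_0)$. That is,
$$H(q)+\sum_aq_aH(M(\cdot\mid a))\ \ge\ H(\pi)+\sum_\omega\pi_\omega H(M(\cdot\mid\omega)).$$
The same inequality for the transpose of $M$ shows that equality holds.

Extend $H$ to the positive orthant by homogeneity of degree one. For every positive matrix $M$, with row sums $\pi$ and column sums $q$, we get
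$$H(q)+\sum_aH(\text{column }a)=H(\pi)+\sum_\omega H(\text{row }\omega).$$
Differentiate with respect to two entries that share neither a row nor a column. This gives $\partial_a\partial_{a'}H(q)=\partial_\omega\partial_{\omega'}H(\pi)$ whenever $a\ne a'$ and $\omega\ne\omega'$.

Here $\pi$ and $q$ can be any points of the open simplex. So all off-diagonal second derivatives of $H$ equal one constant there. The homogeneous extension of $\mathrm{Ent}$ has the same property, with a nonzero constant. Euler's identity $\sum_j\nu_j\partial_i\partial_jH(\nu)=0$ determines the diagonal entries from the others. Hence $H$ has the same Hessian as a multiple of $\mathrm{Ent}$, contrary to the assumption.

**Step 2: optimal policies that do not mix.** Fix $\pi$ such that $I$ is not convex. By continuity, $I$ exceeds its convex envelope at some point $\bar x$ in the relative interior of the polytope. Let $A$ be an affine function that supports the envelope at $\bar x$. Then $A\le I$. The set $\mathcal M=\{x:A(x)=I(x)\}$ does not contain $\bar x$. Its convex hull does, because the envelope at $\bar x$ is attained by a finite convex combination.

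**Step 3: one round.** Player 2 first plays a string $e$ of actions, unseen by player 1. Each string names one of the affine functions $x\mapsto\pm(x_j-\bar x_j)$, where $j$ is a coordinate. The strings are long enough for each of these functions to be named. We write $e(x)$ for the function named by $e$.

Player 1 then plays the problem of Step 1. Her reward is a function of $(e,\omega,a,a')$ whose expectation under $x$ is $A(x)+\eta\,e(x)$, where $\eta>0$ is small. Such a reward exists because $\pi$ has full support.

A policy of player 1 is a family $(x^e)_e$, and a policy of player 2 is a law $y$ on strings. Player 2 has no hidden information to use, so she pays no penalty.

The upper value of the round is nonnegative. Indeed, $\sum_ey_e\,e(\cdot)$ is affine and vanishes at $\bar x$, so it is nonnegative at some $x\in\mathcal M$. Player 1 can use this $x$ for every $e$.

We claim that the lower value is negative for small $\eta$. Otherwise, by compactness, there are $\eta_n\to0$ and families $(x_n^e)$ that guarantee 0 and converge to some $(x^e)$. Let $x$ be the average of the $x^e$. Let $\tilde I$ be the penalty of $(x^e)$ against the uniform law on strings. In the limit, the guarantee against this law gives $A(x)\ge\tilde I$.

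Against the uniform law, the family $(x^e)$ has the same projections as the single policy $x$. So Jensen's inequality gives $\tilde I\ge I(x)$. By strict concavity, applied to the first action and then to the second, equality holds only if all the $x^e$ are equal. Since $A\le I$, we conclude that $x^e=x$ for every $e$, and that $x\in\mathcal M$.

As $x\ne\bar x$, some string satisfies $e(x)<0$. Against this pure string, the payoff is
$$A(x_n^e)-I(x_n^e)+\eta_n\,e(x_n^e)\le\eta_n\,e(x_n^e),$$
which is negative for large $n$. This contradiction proves the claim. Fix $\eta$ such that the lower value is $-\kappa_0<0$.

**Step 4: repetition.** Repeat the round with independent draws of $\omega$. The state records the current round and the previous one. The signals show the position in the round and the full record of the previous round. This is a finite sequential game.

At the start of each round, both information maps determine the whole past. Conditionally on that past, the rewards and penalties of the round are therefore those of Step 3. Against any policy of player 2, player 1 can respond round by round and obtain at least 0 in each. Against any policy of player 1, player 2 can hold each round to at most $-\kappa_0$.

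An incomplete last round contributes $O(1/T)$ to $Z^T$. If a round has $d$ stages, the theorem holds with $\kappa=\kappa_0/(2d)$. ∎
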